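# Beyond Averaging: Optimal Cardinality Estimation from Streaming MinCount Sketches of Randomly Reordered Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Streaming MinCount sketch stores $k$ hash values and a running estimate of the cardinality $n$. Ting observed that averaging this estimate over all orderings of the data lowers its variance from $n^2/2k$ to $n^2/3k$, and described what remains as irreducible. We ask how much the orderings reveal when they are not merely averaged.

Suppose $d$ streams present the same set in independent uniformly random orders and share an ideal hash. Let $k\to\infty$ with $n\ge k^2$, and let the running estimates be reported to $b$ bits, where $\log k\ll b\ll k$. We determine the minimax mean squared error, including its constant, for every polynomial growth rate of $d$. In units of $n^2/k$, it is $(d+2)/(4d+2)$ for fixed $d$. It then follows a staircase: $1/4$ for $1\ll d\ll k$, $1/11$ for $k\ll d\ll k^2$, and $419/5984$ for $k^2\ll d\ll k^3$. The levels are positive and tend to zero. Explicit estimators built from sample cumulants attain every level.

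**CCS Concepts**

• **Mathematics of computing** → **Probabilistic algorithms;** • **Theory of computation** → **Sketching and sampling**

**Keywords**

cardinality estimation; data sketching; minimax estimation; cumulants

## 1. INTRODUCTION

Suppose $d$ machines each receive the same $n$ distinct items, each in its own random order. Every machine builds a Streaming MinCount sketch with the same hash function. At the end, all machines hold the same $k$ hash values. They differ only in one number, the running cardinality estimate, which we call the *counter*. We study how accurately $n$ can be estimated from these sketches.

The question comes from Ting's work on unions and intersections of sketches [13]. That paper finds that merging sketches of identical sets can improve accuracy, because the counter depends on arrival order. It splits the variance $n^2/2k$ of a counter into a part $n^2/6k$ caused by the order and a part $n^2/3k$ caused by the hash. Averaging removes the first part. The second is called irreducible, and the average over all orders is presented as the best estimate for a fixed hash.

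Averaging treats the disagreement between machines as noise. However, the distribution of this noise depends on hash values that every machine has already discarded. Its variance, its skewness, and each higher cumulant measure those values in a different way, and these measurements can be used to cancel the error caused by the hash. The $j$th cumulant becomes accurate enough to help when $d$ reaches order $k^{j-1}$.

We make four contributions, all asymptotic in $k$ and under the assumptions of section 4.

- We give closed-form estimators that combine the sample cumulants of the counters. Five orders already suffice to beat the average over all $n!$ orders.
- We prove that no estimator, biased or not, has a smaller limiting worst-case error. This holds on every level of the staircase and in every transition between levels.
- We show that the levels tend to zero. Mean squared error $o(n^2/k)$ is attainable exactly when $d$ grows faster than every power of $k$.
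- If each sketch also carries the usual running variance estimate, we attain the constant $1/(9J^2)$ whenever $d\gg k^{J-1}$. For this larger sketch we prove only the upper bound.

| Estimator | Number of orders | Limit of $k\cdot\mathrm{MSE}/n^2$ |
|---|---|---|
| Basic MinCount [2, 3] | any | $1$ |
| One counter [4, 12] | $1$ | $1/2$ |
| Average counter [13] | all $n!$ | $1/3$ |
| Optimal | fixed $d$ | $(d+2)/(4d+2)$ |
| Optimal | $1\ll d\ll k$ | $1/4$ |
| Optimal | $d\sim\gamma k$ | $(\gamma+350)/(11\gamma+1400)$ |
| Optimal | $k\ll d\ll k^2$ | $1/11$ |
| Optimal | $k^2\ll d\ll k^3$ | $419/5984\approx0.070$ |

## 2. EXISTING METHODS

The basic MinCount, or bottom-$k$, sketch keeps the $k$ smallest hash values [2]. Its usual estimator is the best unbiased one based on those values [3]. Cohen [4] and Ting [12] halved the variance by adding a counter, known as the HIP or martingale estimator. Cohen also gave a matching asymptotic lower bound. Pettie, Wang and Yin [10] proved optimality of the martingale construction for general sketches, assuming unbiasedness and insensitivity to duplicates. Pettie and Wang [9] studied the information in sketches that ignore order. None of these results concerns several orderings of one hashed set.

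The closest work is [13], which supplies the rank formulation in section 3 and the constant $1/3$. Our estimator for the first level can also be obtained from that paper's weighting rule and approximate covariances, once the basic estimate is included as a component. To our knowledge, the later levels, the estimators attaining them, and the lower bounds for several orders are new.

Recordinality [7] uses random order as a source of information in a different way, by counting sketch updates. Streaming MinCount does not store that count.

There are two related ideas in statistics. Duval and Hoffmann [6] show that estimating a compound Poisson intensity from widely spaced observations reduces to estimating a Gaussian variance. In multi-reference alignment, successive moments become usable at successive powers of the noise level [1]. Our lower bound uses the classical Fourier derivation of Edgeworth expansions [8] and a simple form of the stratification method for convergence in total variation [5]. We prove the versions we need.

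## 3. STREAMING MINCOUNT

The sketch holds the $k$ smallest hash values seen so far. The largest of them is the threshold $\tau$. Each of the first $k$ distinct items adds $1$ to the counter. Afterwards, an item that changes the sketch adds $1/\tau$, using the threshold before the change.

Assume the hash values are independent and uniform on $(0,1)$. Write $U_1<\dots<U_n$ for their order statistics, and put $p_i=k/i$. The basic estimator is
$$B=(k-1)/U_k .$$
The following representation of the counter is from [13], which builds on [4].

**LEMMA 1.** *If the items first appear in a uniformly random order independent of the hash, the final counter is*
$$\hat N=k+\sum_{i=k+1}^n \frac{Z_i}{U_i},\tag{1}$$
*where the $Z_i\sim Bernoulli(p_i)$ are independent of each other and of $U$.*

PROOF. Each change after the first $k$ evicts the threshold and adds its reciprocal. A value $U_i$ with $i>k$ is evicted exactly once if it ever enters the sketch. It enters precisely when its arrival rank among $U_1,\dots,U_i$ is at most $k$. In a uniform permutation, these relative ranks are independent and uniform on $\{1,\dots,i\}$. □

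## 4. NOTATION AND ASSUMPTIONS

There are $d$ streams with the same $n$ distinct items and the same hash. Their orders of first appearance are uniform, mutually independent, and independent of the hash. The counters $\hat N_1,\dots,\hat N_d$ are therefore i.i.d. given $U$.

Each final counter is rounded to a floating point number with $b$ significant bits. An estimator is a possibly randomized function of $U_1,\dots,U_k$ and the $d$ rounded counters. It does not see stream lengths or timestamps. All limits are taken as $k\to\infty$, with
$$n\ge k^2,\qquad b/\log k\to\infty,\qquad b/k\to0 .$$
The lower restriction on $b$ makes rounding harmless to our estimators. The upper restriction is used only in the lower bound, where it rules out information hidden in remote digits. The normalized minimax risk is
$$\mathrm{Risk}(k,d)=\inf_T\ \sup_{n\ge k^2}\ k\,\mathbb E\,(T/n-1)^2 .$$

Let $c_j(p)$ be the $j$th cumulant of a $Bernoulli(p)$ variable, so that
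$$\log(1-p+pe^z)=\sum_{j\ge1}c_j(p)\frac{z^j}{j!}.$$
Equivalently, $c_1=p$ and $c_{j+1}=p(1-p)c_j'$. Define
$$\psi_j(p)=p^{j-2}c_j(p),\qquad F_j(p)=\int_0^p\psi_j,\qquad m_j=F_j(1),\qquad I_j=\frac{j\,6^j}{(j-1)!},$$
and put $m_0=1$. The recursion shows that $\psi_j$ is a polynomial of degree exactly $2j-2$. The first three are $1$, $p(1-p)$ and $p^2(1-p)(1-2p)$, with integrals $1$, $1/6$ and $-1/60$.

The integer $J\ge1$ is fixed, and implicit constants may depend on it. We write $\tilde O(x)$ for $O(x\log^C k)$. A sequence of random variables has *bounded moments* if each of its $L^q$ norms, $q<\infty$, is $O(1)$.

## 5. STATISTICAL EFFICIENCY

The optimal constants solve a least squares problem. For $0<\gamma\le\infty$, let
$$v_J(\gamma)=\min_{a\in\mathbb R^J}\left\{\int_0^1\Big(1-\sum_{j=1}^J a_jF_j(p)\Big)^2dp+\frac{a_J^2}{\gamma I_J}\right\}.\tag{2}$$
The last term is zero when $\gamma=\infty$. Write $v_J=v_J(\infty)$.

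**THEOREM 2 (STAIRCASE).** *Under the assumptions of section 4, suppose $d/k^{J-1}\to\gamma\in(0,\infty]$ and $d=o(k^J)$. Then*
$$\mathrm{Risk}(k,d)\to v_J(\gamma).$$

The upper bound is theorem 5 and the lower bound is theorem 7. We first evaluate the constants.

**THEOREM 3.** *For finite $\gamma$,*
$$v_1(\gamma)=\frac{\gamma+2}{4\gamma+2},\qquad v_2(\gamma)=\frac{\gamma+350}{11\gamma+1400}.$$
*The levels $v_J$ are non-increasing and begin $1/4,\ 1/11,\ 419/5984$. They satisfy $v_J\ge1/(4J^2)$, and $v_J\to0$ as $J\to\infty$.*

PROOF. The Gram matrix of $1,F_1,6F_2,60F_3$ in $L^2(0,1)$ is
$$\begin{pmatrix}1&1/2&1/2&0\\ 1/2&1/3&7/20&-1/14\\ 1/2&7/20&13/35&-1/12\\ 0&-1/14&-1/12&40/231\end{pmatrix}.$$
Solving the normal equations with $I_1=6$ and $I_2=72$ gives the stated values. Monotonicity is immediate from (2).

The orthonormal Legendre polynomial of degree $i$ on $(0,1)$ has squared value $2i+1$ at zero. Hence, over polynomials $g$,
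$$\min\Big\{\int_0^1g^2:\ \deg g\le D,\ g(0)=1\Big\}=\frac1{(D+1)^2}.\tag{3}$$
Taking $D=2J-1$ gives $v_J\ge1/(4J^2)$.

Suppose $v_J$ does not tend to zero. Then $1$ is outside the closed span of the $F_j$, so some $g\in L^2$ has $\int g=1$ and $\int gF_j=0$ for all $j$. The continuous function $h(p)=\int_p^1g$ then satisfies $h(0)=1$ and $\int h\psi_j=0$ for all $j$.

Differentiating the cumulant generating function gives
$$\frac1{p+(1-p)e^{-zp}}=\sum_{j\ge1}\psi_j(p)\frac{z^{j-1}}{(j-1)!},$$
uniformly in $p$ for small $|z|$. Thus
$$\Gamma(z)=\int_0^1\frac{h(p)\,dp}{p+(1-p)e^{-zp}}$$
vanishes near zero. It is real analytic on $\mathbb R$, so it vanishes everywhere.

As $z\to+\infty$, the kernel increases to $1/p$. Choose $\delta>0$ with $h\ge1/2$ on $[0,\delta]$. The integral over $[0,\delta]$ tends to infinity, while the rest stays bounded. This is a contradiction. □

Additional streams cannot increase the minimax risk. Theorems 2 and 3 therefore show that $\mathrm{Risk}(k,d)\to0$ if and only if $\log d/\log k\to\infty$.

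## 6. CUMULANT ANALYSIS

Each order statistic gives its own estimate $i/U_i$ of $n$. Informally, these estimates trace out a Brownian motion $W$:
$$i/U_i\approx n\big(1+W(p_i)/\sqrt k\big).$$
Estimating $n$ amounts to locating the start of this path. The threshold reveals its end, and the mean counter reveals its integral. The $j$th cumulant of the counter reveals its integral against $\psi_j$.

To make this precise, put $R_i=i/(nU_i)$. For a polynomial $\psi$ and an integer $j\ge1$, define
$$\Lambda(\psi,j)=\sum_{i=k+1}^n\frac{k}{i^2}\,\psi(p_i)R_i^j .$$

**LEMMA 4.** *The variables $R_*=\max_{i\ge k}R_i$ and $1/R_k$ have bounded moments, and $\max_{i\ge k}|R_i-1|\to0$ in probability. Jointly for any finitely many pairs $(\psi,j)$,*
$$\sqrt k(R_k-1)\Rightarrow W(1),\qquad \frac{\sqrt k}{j}\Big(\Lambda(\psi,j)-\int_0^1\psi\Big)\Rightarrow\int_0^1\psi(p)W(p)\,dp,$$
*where $W$ is a standard Brownian motion. The left sides have bounded moments.*

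PROOF. Put $U_{n+1}=1$. By Rényi's representation [11], the variables $E_r=r\log(U_{r+1}/U_r)$, $1\le r\le n$, are independent standard exponentials. Therefore
$$\log R_i=S_i+O(1/i),\qquad S_i=\sum_{r=i}^n\frac{E_r-1}{r},$$
with a deterministic error term. Since $\mathbb Ee^{z(E_r-1)}\le e^{z^2}$ for $|z|\le1/2$,
$$\mathbb Ee^{zS_i}\le e^{2z^2/i}\qquad(|z|\le i/2).$$
The same bound holds if the summands are multiplied by constants in $[-1,1]$. It follows that
$$\|S_i\|_q=O(i^{-1/2}),\qquad \|R_i^j-1-jS_i\|_q=O(1/i).$$
The sequence $S_n,S_{n-1},\dots,S_k$ is a martingale. The exponential bound and Doob's inequalities give the first sentence of the lemma.

Let $\Psi(p)=\int_p^1\psi$. We have $p_{i-1}-p_i=(k/i^2)(1+O(1/k))$, and these gaps are at most $1/k$. So, uniformly in $r$,
$$\sum_{i=k+1}^r\frac k{i^2}\psi(p_i)=\Psi(p_r)+O(1/k).$$
Also $p_n\le1/k$. Linearizing $R_i^j$ and exchanging the sums gives
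$$\frac{\sqrt k}{j}\Big(\Lambda(\psi,j)-\int_0^1\psi\Big)=\sqrt k\sum_{r=k+1}^n\Psi(p_r)\frac{E_r-1}{r}+O(k^{-1/2})$$
in every $L^q$. The same formula with $\Psi=1$ holds for $\sqrt k(R_k-1)$.

These sums have bounded moments, and their coefficients are $O(k^{-1/2})$. Their covariances are Riemann sums converging to $\int\Psi\tilde\Psi$. The Lindeberg theorem gives the joint limits $\int\Psi\,dW$, which equal the stated ones. □

Let $\kappa_j$ be the $j$th cumulant of a counter given $U$. By lemma 1 and the identity $1/U_i=np_iR_i/k$,
$$\frac{k^{j-1}\kappa_j}{n^j}=\Lambda(\psi_j,j)+\frac kn\,1(j=1).\tag{4}$$
For a reference cardinality $\nu$, define
$$X_0(\nu)=\sqrt k\Big(\frac B\nu-1\Big),\qquad X_j(\nu)=\frac{\sqrt k}{j}\Big(\frac{k^{j-1}\kappa_j}{\nu^j}-m_j\Big).$$
If $\sqrt k(n/\nu-1)\to\theta$, lemma 4 gives the joint limits
$$X_j(\nu)\Rightarrow\theta m_j+\xi_j,\qquad \xi_j=\int_0^1\Psi_j\,dW,\tag{5}$$
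where $\Psi_0=1$ and $\Psi_j=m_j-F_j$. These polynomials have distinct degrees, so $(\xi_0,\dots,\xi_J)$ has a non-singular covariance matrix. Moreover, if $\sum_{j=0}^Ja_jm_j=1$, then
$$\sum_{j=0}^Ja_j\xi_j=\int_0^1\Big(1-\sum_{j=1}^Ja_jF_j\Big)dW.\tag{6}$$
This is the source of the integral in (2).

## 7. CUMULANT ESTIMATORS

Let $\hat\kappa_j$ be the $j$th cumulant of the empirical distribution of the reported counters. We compare each $\hat\kappa_j$ with the value predicted by $B$ and use the discrepancies to correct $B$:
$$\hat N_{cum}=B\left[1+\sum_{j=1}^J\frac{a_j}{j}\Big(\frac{k^{j-1}\hat\kappa_j}{B^j}-m_j\Big)\right].\tag{7}$$
The weights $a_j$ are the minimizers in (2).

For fixed $d$, this gives
$$\hat N_{cum}=\frac{3d\,\hat\kappa_1-(d-1)B}{2d+1}.\tag{8}$$
This estimator is exactly unbiased before rounding, since $B$ and each counter are. For $k\ll d\ll k^2$, it uses the sample variance as well as the mean:
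$$\hat N_{cum}=\frac1{11}\Big(90\,\hat\kappa_1-44B-210\,\frac{k\hat\kappa_2}{B}\Big).$$

**THEOREM 5.** *Under the assumptions of section 4, if $d/k^{J-1}\to\gamma\in(0,\infty]$, then $\sqrt k(\hat N_{cum}/n-1)$ converges in distribution to $Normal(0,v_J(\gamma))$. Its second moment converges to $v_J(\gamma)$ uniformly over $n\ge k^2$.*

PROOF. It suffices to work along an arbitrary sequence $n\ge k^2$. Ignore rounding at first, and put $Y_\ell=\sqrt k(\hat N_\ell-\kappa_1)/n$. Given $U$, these variables are i.i.d. By (4), their cumulants are
$$\lambda_1=0,\qquad \lambda_j=k^{1-j/2}\Lambda(\psi_j,j)\quad(j\ge2).$$
Their conditional moments are thus bounded by polynomials in $R_*$, and converge in probability to the moments of $Normal(0,1/6)$.

The empirical cumulant $\hat\lambda_j$ of the $Y_\ell$ is a polynomial in their sample moments. The Marcinkiewicz–Zygmund inequality, applied given $U$, and Hölder's inequality show that $\sqrt d(\hat\lambda_j-\lambda_j)$ has bounded moments.

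We claim that the conditional law of $\sqrt d(\hat\lambda_J-\lambda_J)$ converges in probability to $Normal(0,J!/6^J)$. For $J=1$, this follows from convergence of its cumulants. For $J\ge2$, we have $d\to\infty$, so Lyapunov's theorem and the delta method apply. To find the variance, note that the influence function of $\log\mathbb Ee^{zY}$ at $Normal(0,1/6)$ is $e^{zy-z^2/12}-1$. The influence function of the $J$th cumulant is therefore the monic Hermite polynomial of degree $J$ for this distribution. Its variance is $J!/6^J$.

Write $X_j=X_j(n)$, and define $\hat X_j$ in the same way with $\hat\kappa_j$ in place of $\kappa_j$. Then
$$\hat X_j-X_j=\frac{k^{(j-1)/2}}{j}(\hat\lambda_j-\lambda_j).\tag{9}$$
For $j<J$, this tends to zero. For $j=J$, it tends to a centered normal variable of variance $1/(\gamma I_J)$, independent of $\xi$. Rounding changes each $Y_\ell$, and hence each $\hat\lambda_j$, by $O(\sqrt k\,2^{-b})$ in every $L^q$. Its effect on (9) vanishes.

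With $\rho=B/n$, definition (7) becomes
$$\sqrt k\Big(\frac{\hat N_{cum}}n-1\Big)=X_0+\sum_{j=1}^Ja_j\rho^{1-j}\Big(\hat X_j-m_j\frac{\sqrt k(\rho^j-1)}{j}\Big).$$
This has bounded moments and equals $X_0+\sum_ja_j(\hat X_j-m_jX_0)+o_P(1)$. By (5) and (6), its limit is centered normal with variance (2). Bounded moments give convergence of the second moment. □

### 7.1 Variance counters

The statistics considered in [13] also include a running estimate of the variance [10, 12],
$$\hat V=\sum_{i>k}Z_i\,\frac{1-U_i}{U_i^2}.$$
It is normally used for error bars. With several orders it also improves the estimate itself.

**THEOREM 6.** *Under the assumptions of section 4, suppose each stream also reports $\hat V$ to $b$ bits. If $d/k^{J-1}\to\infty$, there is an estimator $T$ with*
$$k\,\mathbb E(T/n-1)^2\to\frac1{9J^2}$$
*uniformly over $n\ge k^2$.*

PROOF. Each stream supplies $\hat Q=\hat V+\hat N-k=\sum_{i>k}Z_i/U_i^2$. For $1\le j\le J$ and $0\le u\le j$, let $\kappa_{j,u}$ be the conditional joint cumulant of $j-u$ copies of $\hat N$ and $u$ copies of $\hat Q$. As in (4),
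$$k^{j+u-1}\kappa_{j,u}/n^{j+u}=\Lambda(p^u\psi_j,\,j+u)+O(1/k).$$
Using the empirical joint cumulants, set
$$T=B\left[1+\sum_{j,u}\frac{a_{j,u}}{j+u}\Big(\frac{k^{j+u-1}\hat\kappa_{j,u}}{B^{j+u}}-\int_0^1p^u\psi_j\Big)\right].$$

Center the pair $(\sqrt k\hat N/n,\ k^{3/2}\hat Q/n^2)$ at its conditional mean. Its joint cumulants of order $j\ge2$ are $k^{1-j/2}\Lambda(p^u\psi_j,j+u)$, so its conditional moments are bounded by polynomials in $R_*$. As in (9), sampling contributes an error $O(k^{(j-1)/2}d^{-1/2})=o(1)$ in every $L^q$. Rounding is again negligible. The last step of the preceding proof now gives the limiting risk $\int g^2$, where
$$g(p)=1-\sum_{j,u}a_{j,u}\int_0^pq^u\psi_j(q)\,dq .$$

The degrees $2j-2+u$ of the integrands cover every integer from $0$ to $3J-2$. Hence $g$ can be any polynomial of degree at most $3J-1$ with $g(0)=1$. Apply (3). □

## 8. OPTIMALITY OF CUMULANT ESTIMATORS

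We return to sketches with one counter. The lower bound holds near every cardinality.

**THEOREM 7.** *Under the hypotheses of theorem 2, for any integers $\nu=\nu_k\ge2k^2$ and any sequence of estimators $T$,*
$$\liminf_{k\to\infty}\ \max_{\nu/2\le n\le2\nu}k\,\mathbb E(T/n-1)^2\ge v_J(\gamma).$$

The weak limit (5) is not enough to prove this, since an estimator could exploit fine structure that a weak limit does not see. We first strengthen (5) to total variation. We then approximate the likelihood of one counter accurately enough to multiply $d$ copies of it.

Throughout this section, $X_j=X_j(\nu)$ and $X=(X_0,\dots,X_J)$. For $\theta\in\mathbb R$, let $n$ be the integer in $[\nu/2,2\nu]$ nearest to $\nu(1+\theta/\sqrt k)$.

### 8.1 Distribution of the cumulants

**LEMMA 8.** *For each fixed $\theta$, the law of $X$ converges in total variation to that of $(\theta m_j+\xi_j)_{j=0}^J$.*

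PROOF. The idea is to isolate $J+1$ smooth random coordinates on which $X$ depends almost linearly.

The polynomials $\Psi_0,\dots,\Psi_J$ are linearly independent, so their evaluation matrix at some $J+1$ points of $(0,1)$ is invertible. Choose disjoint closed intervals $\Delta_0,\dots,\Delta_J\subset(0,1)$ around these points, small enough that the matrix
$$A_{ju}=\int_{\Delta_u}\Psi_j(p)\,\frac{dp}p$$
is invertible.

Let block $u$ consist of the indices $r$ with $p_r\in\Delta_u$. Its size is asymptotic to a positive multiple of $k$. Write the mean of the $E_r$ in this block as $1+s_u/\sqrt k$, and put $E_r=(1+s_u/\sqrt k)E_r'$ there. Outside the blocks, put $E_r'=E_r$.

A sum of i.i.d. exponentials is independent of their proportions, so $s$ is independent of $E'$. By Stirling's formula and Scheffé's lemma, $s$ converges in total variation to a non-singular Gaussian vector $s_\infty$.

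Let $R_i'$ be the value of $R_i$ at $s=0$. Then
$$R_i=R_i'\exp\Big(k^{-1/2}\sum_us_uh_{u,i}\Big),\qquad h_{u,i}=\sum_{r\ge i,\ p_r\in\Delta_u}\frac{E_r'}{r}.$$
Kolmogorov's inequality and lemma 4 show that, uniformly in $i\ge k$ and in probability,
$$h_{u,i}-\int_{\Delta_u\cap(0,p_i]}\frac{dp}{p}\to0,\qquad R_i'\to1.$$
For $j\ge1$, it follows that
$$\frac{\partial X_j}{\partial s_u}=\Big(\frac n\nu\Big)^j\sum_{i>k}\frac k{i^2}\psi_j(p_i)R_i^jh_{u,i}\ \to\ A_{ju}$$
in probability, uniformly for bounded $s$. Likewise $\partial X_0/\partial s_u=(B/\nu)h_{u,k}\to A_{0u}$. Thus $X=X'+\Phi(s)$, where $X'$ and the map $\Phi$ depend only on $E'$, $\Phi(0)=0$, and $\nabla\Phi\to A$ locally uniformly in probability.

Consider any deterministic sequence of maps with $\Phi(0)=0$ and $\nabla\Phi\to A$ locally uniformly. On a fixed open ball, these maps are eventually injective, and their inverses converge to $A^{-1}$ at every point of the image of the ball under $A$. The change of variables formula gives pointwise convergence there of the density contributed by the ball. Since the ball is arbitrary, Scheffé's argument gives $\Phi(s_\infty)\to As_\infty$ in total variation.

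Applying this given $E'$, the law of $X$ is within $o(1)$ of that of $X'+As_\infty$, with independent summands. The sequence $X'$ is tight. Along any subsequence on which it converges weakly, its convolution with the Gaussian density converges pointwise, and hence in total variation. Equation (5) identifies the limit. □

### 8.2 Likelihood of a counter

Given $U$, a counter is discrete. We smooth it on a scale far below the rounding error. Put
$$Y_\ell=\frac{\sqrt k(\hat N_\ell-\kappa_1)}{\nu}+\eta G_\ell,\qquad \eta=2^{-b}k^{-2J-2},$$
where the $G_\ell$ are independent standard normals. Let $f$ and $\chi$ be the density and characteristic function of $Y_\ell$ given $U$.

Set $M=4J+4$. Call $U$ *regular* if

1. $1/2\le i/(\nu U_i)\le2$ for $k\le i\le n$;
2. $|X_j|\le\log k$ for $0\le j\le M$;
3. $\int_{|t|>\sqrt k}|\chi(t)|\,dt\le k^{-2J}$.

Let $\phi$ be the $Normal(0,1/6)$ density, and define
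$$\varepsilon=k^{(1-J)/2},\qquad H=\frac{(-1)^J\phi^{(J)}}{(J-1)!\,\phi}.$$
The function $H$ is a multiple of a Hermite polynomial, with $\int H\phi=0$ and $\int H^2\phi=I_J$.

**LEMMA 9.** *For each fixed $\theta$, $U$ is regular with probability tending to one. For $J\ge2$, uniformly over regular $U$ and real $y$,*
$$f(y)=\phi(y)\big[1+P_0(y)+\varepsilon X_JH(y)+P_1(y)\big]+O(k^{-2J}).\tag{10}$$
*Here $P_0$ and $P_1$ are polynomials of bounded degree, with coefficients $\tilde O(k^{-1/2})$ and $\tilde O(k^{-J/2})$ respectively. The polynomial $P_0$ is determined by $k$ and $X_0,\dots,X_{J-1}$. The main term integrates to one. For $J=1$, the same holds with the bracket replaced by $1+P_1$.*

PROOF. Put $w_i=\sqrt k/(\nu U_i)$. We have $|1-p+pe^{\mathrm ix}|\le e^{-p(1-p)(1-\cos x)}$, and $p_i(1-p_i)\ge3/16$ for $2k<i\le4k$. Hence
$$|\chi(t)|\le e^{-\eta^2t^2/2}\exp\Big(-\frac3{16}\sum_{2k<i\le4k}(1-\cos tw_i)\Big).\tag{11}$$

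*Regularity.* Conditions 1 and 2 follow from lemma 4 and (5). With probability tending to one,
$$\nu U_{2k}/k\in[1,5/2],\qquad \nu U_{4k+1}/k\in[7/2,5].$$
Condition on two such values. The $2k$ hash values between them, taken unordered, are independent and uniform. For each of them, $x=\sqrt k\,w$ lies in $(0,1)$ and has density at most $25$.

If $|t|\ge\sqrt k$, the set of $x\in(0,1)$ for which $tx/\sqrt k$ is within $1/250$ of $2\pi\mathbb Z$ has length at most $1/50$. It therefore has probability at most $1/2$. So each of the $2k$ random factors in (11) has expectation at most an absolute constant $\beta<1$. The conditional expectation of the integral in condition 3 is then at most $\sqrt{2\pi}\,\beta^{2k}/\eta$. This is exponentially small because $b=o(k)$. Markov's inequality gives condition 3.

*Expansion.* Let $U$ be regular. Then $p_i/2\le\sqrt k\,w_i\le2p_i$, so (11) gives $|\chi(t)|\le e^{-ct^2}$ for $|t|\le\sqrt k$, with $c>0$ absolute. Together with condition 3, this lets us restrict Fourier inversion to $|t|\le\log k$ at a cost of $O(k^{-2J})$.

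On $|z|\le1/2$, the function $\log(1-p+pe^z)$ is analytic and $O(p)$. For $|t|\le\log k$, truncating the cumulant series at order $M$ therefore has error
$$O\Big(\sum_{i>k}p_i|tw_i|^{M+1}\Big)=\tilde O(k^{(1-M)/2}).$$
Before smoothing, the $j$th cumulant of $Y_\ell$ is $k^{1-j/2}(m_j+jX_j/\sqrt k)$ for $j\ge2$. Consequently
$$\chi(t)=\exp\big(-t^2/12+K(\mathrm it)+\tilde O(k^{-2J-1})\big),$$
where
$$K(z)=\sum_{j=3}^Mk^{1-j/2}m_j\frac{z^j}{j!}+\sum_{j=2}^Mk^{(1-j)/2}X_j\frac{z^j}{(j-1)!}.$$

All coefficients of $K$ are $\tilde O(k^{-1/2})$. We may thus replace $e^K$ by $\sum_{r=0}^MK^r/r!$ and extend the inversion integral back to $\mathbb R$, again at a cost of $O(k^{-2J})$. Inversion sends $(\mathrm it)^je^{-t^2/12}$ to $(-1)^j\phi^{(j)}$. The resulting main term integrates to one because $K(0)=0$. This proves the case $J=1$.

For $J\ge2$, let $K_0$ be $K$ with every $X_j$, $j\ge J$, set to zero. Coefficient by coefficient,
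$$\sum_{r=0}^M\frac{K^r}{r!}=\sum_{r=0}^M\frac{K_0^r}{r!}+\varepsilon X_J\frac{z^J}{(J-1)!}+\tilde O(\varepsilon k^{-1/2}).$$
The three terms invert to $\phi(1+P_0)$, $\varepsilon X_JH\phi$ and $\phi P_1$. □

Let $\mathcal Y=\{y:\phi(y)\ge k^{-J}\}$, an interval of length $O(\sqrt{\log k})$. For regular $U$, lemma 9 gives
$$\sup f=O(1),\qquad \int_{\mathcal Y^c}f=\tilde O(k^{-J}).\tag{12}$$
For the second bound, integrate the expansion over $\mathcal Y$. The main term has total integral one and absolute mass $\tilde O(k^{-J})$ outside $\mathcal Y$.

### 8.3 Lower bound

PROOF OF THEOREM 7. First let $\gamma<\infty$. Give $\theta$ a $Normal(0,\sigma^2)$ prior, and put $\hat\theta=\sqrt k(T/\nu-1)$. We have $n/\nu\to1$ and $\sqrt k(n/\nu-1)\to\theta$. So for each fixed $L$, the maximum risk is at least
$$\mathbb E\min\{L,(\hat\theta-\theta)^2\}-o(1).\tag{13}$$
This loss is bounded, so we may change the joint law by $o(1)$ in total variation. We may also give the estimator more information. By dominated convergence, lemma 8 and the regularity statement of lemma 9 continue to hold after averaging over the prior.

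*Removing the stored hashes and the rounding.* The ratios $U_i/U_k$, $i<k$, are functions of $E_1,\dots,E_{k-1}$. They are independent of $(\theta,X,Y_1,\dots,Y_d)$ and act only as extra randomness. The threshold is determined by $X_0$.

Consider the smoothed counters $\nu(1+(X_1+Y_\ell)/\sqrt k)$. Suppose $U$ is regular, $Y_\ell\in\mathcal Y$ and $|G_\ell|\le k$. Then both the true and the smoothed counter lie in $[\nu/2,2\nu]$, which contains $O(2^b)$ rounding boundaries. They round differently only if $Y_\ell$ is within $k\eta$ of one of $O(2^b)$ points. By (12), the probability that any of the $d$ counters rounds differently is at most
$$d\cdot\tilde O\big(k^{-J}+2^bk\eta\big)+o(1)=o(1).$$
We may therefore assume that the estimator observes $X_0$ and the values $X_1+Y_\ell$.

Our goal is to compare this with a Gaussian model. In that model $X_j=\theta m_j+\xi_j$, the coordinates $X_0,\dots,X_{J-1}$ are observed exactly, and $X_J$ is observed with independent normal noise of variance $1/(\gamma I_J)$. Let $v^{(\sigma)}$ be the posterior variance of $\theta$ in the Gaussian model.

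*The case $J=1$.* Here $d$ is eventually constant, and $\|f-\phi\|_1\to0$ by lemma 9 and (12). Up to $o(1)$ in total variation, we observe $X_0$ and $d$ independent $Normal(X_1,1/6)$ variables. Their mean is sufficient and has noise variance $1/(dI_1)$. By lemma 8, this is the Gaussian model.

*The case $J\ge2$.* Reveal $X_0,\dots,X_{J-1}$. The estimator then knows $P_0$ and each $Y_\ell$. Let $q_0$ be the probability density on $\mathcal Y$ proportional to $\phi(1+P_0)$, and put $\mu=\int Hq_0$. Define the exponential family
$$q_x(y)=q_0(y)\exp\big(\varepsilon x(H(y)-\mu)-\zeta(x)\big),\qquad |x|\le\log k,$$
where $\zeta$ is the log normalizer.

On $\mathcal Y$, the additive error in (10) is a relative error $O(k^{-J})$. Also $\varepsilon^2\le\varepsilon k^{-1/2}=k^{-J/2}$. Hence
$$f=\phi\,(1+P_0)\,e^{\varepsilon X_JH}\big(1+\tilde O(k^{-J/2})\big)\quad\text{on }\mathcal Y.$$
By (12), normalizing gives $f/q_{X_J}=1+\tilde O(k^{-J/2})$ there, and
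$$\int\big(\sqrt f-\sqrt{q_{X_J}}\big)^2=\tilde O(k^{-J})=o(1/d).$$
Squared Hellinger distance is subadditive over products. We may thus draw all the $Y_\ell$ from $q_{X_J}$, at a cost of $o(1)$ in total variation. This law depends on $U$ only through $X$. By lemma 8, we may also give $(\theta,X)$ its limiting Gaussian law, conditioned on $\max_{j\le J}|X_j|\le\log k$.

In the resulting model, the likelihood of $X_J=x$ is proportional to
$$\exp\big(xD-d\zeta(x)\big),\qquad D=\varepsilon\sum_{\ell=1}^d\big(H(Y_\ell)-\mu\big).$$
Uniformly for $|x|\le\log k$, we have $q_x=\phi\cdot(1+\tilde O(k^{-1/2}))$ on $\mathcal Y$. Therefore
$$\zeta(0)=\zeta'(0)=0,\qquad \zeta''(x)=\varepsilon^2\big(I_J+\tilde O(k^{-1/2})\big).$$
With $\gamma_k=d\varepsilon^2\to\gamma$, this gives $d\zeta(x)=\gamma_kI_Jx^2/2+o(1)$ uniformly. Up to a factor $1+o(1)$, the likelihood is proportional to that of a normal observation $D/(\gamma_kI_J)$ with mean $x$ and variance $1/(\gamma_kI_J)$.

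Given $X$, the statistic $D$ has mean $d\zeta'(X_J)=O(|X_J|)$ and variance $d\zeta''(X_J)=O(1)$, so it is tight. The restriction $|x|\le\log k$ therefore removes only $o_P(1)$ of the Gaussian posterior. The posterior of $\theta$ is within $o_P(1)$ in total variation of a normal law with variance $v^{(\sigma)}$.

*Evaluating the bound.* Under a normal law, truncated squared loss is minimized at the mean (Anderson's lemma [14]). In both cases, (13) is thus at least $\mathbb E\min\{L,v^{(\sigma)}G^2\}-o(1)$, with $G$ standard normal. Letting $L\to\infty$ gives the lower bound $v^{(\sigma)}$.

In a Gaussian model the posterior mean is linear, so
$$v^{(\sigma)}=\min_{a_0,\dots,a_J}\left\{\sigma^2\Big(1-\sum_{j=0}^Ja_jm_j\Big)^2+\mathrm{Var}\Big(\sum_{j=0}^Ja_j\xi_j\Big)+\frac{a_J^2}{\gamma I_J}\right\}.$$
The minimizers stay bounded as $\sigma\to\infty$, because $\xi$ is non-singular. In the limit, the first term forces $\sum a_jm_j=1$. By (6), $v^{(\sigma)}\to v_J(\gamma)$.

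*The case $\gamma=\infty$.* Fix $\gamma'>0$. Since $d=o(k^J)$, we can give the estimator additional streams until it has $\lceil\gamma'k^J\rceil$ of them. The finite case, applied with $J+1$, gives the lower bound $v_{J+1}(\gamma')$. As $\gamma'\to0$, the penalty in (2) forces $a_{J+1}\to0$, so $v_{J+1}(\gamma')\to v_J$. □

## 9. DISCUSSION

The assumption of independent uniform orders matters. If all streams use the same order, the counters agree and their higher sample cumulants vanish. Estimator (8) remains unbiased for any orders chosen independently of the hash, though its variance changes. The estimators with $J\ge2$ can be inconsistent without the assumption.

The first improvement comes quickly. Four orders give the constant $1/3$, and 100 orders give $0.254$, compared with $0.335$ for their average. Later improvements need many streams: the drop from $1/4$ to $1/11$ is half complete at $d\approx127k$. These levels describe the information in existing sketches that share a hash, and are not a claim about the best use of $d$ machines. If coordinated sketches are unnecessary, independent hashes give the constant $1/(2d)$. All figures here are limits from the theorems, and we report no experiments.

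Three questions remain open:

- the rate at which $v_J$ tends to zero;
- whether the constants in theorem 6 are optimal;
- the corresponding risk when the streams overlap only partly.

### 9.1 Running times

The first $J$ sample cumulants are determined by $d$ and the power sums $\sum_\ell\hat N_\ell^j$, $j\le J$. A reducer needs one copy of the $k$ hash values and these $J+1$ numbers, kept in exact arithmetic to avoid cancellation. Summaries of disjoint groups of streams merge by addition, in any order. Computing the power sums takes $O(dJ)$ arithmetic operations. With the weights precomputed, evaluating (7) takes a further $O(J^2)$. The sketch update rule is unchanged.

## 10. CONCLUSION

The variance $n^2/3k$ is the limit of averaging Streaming MinCount counters, but the sketches contain more information than their average. Under independent uniform orders and the assumptions of section 4, one more cumulant becomes usable each time the number of streams passes a power of $k$. A least squares problem gives the optimal weights and the limiting minimax risk. That risk remains of order $n^2/k$ for polynomially many streams, and its constant tends to zero as the exponent grows.
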